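# How Many Trajectories Does Side Information Save? Learning Polynomial Vector Fields to High Precision

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ahmadi and El Khadir asked how much side information reduces the number of trajectories needed to learn a dynamical system. We study this question for polynomial vector fields of large degree $d$, in fixed dimension $n$ and over a fixed time horizon. Measurements have error $e^{-B}$ with $B\ge Cd\log d$, and the target accuracy lies between $e^{-B/2}$ and $e^{-Cd}$. The unknown field is drawn uniformly from a bounded class that obeys the side information. To each list of their six types of side information we attach an integer $s\le n$, the dimension of the set of plane waves that the list allows. Under a regularity condition on the list, every learner, even an adaptive one, needs at least $c\,d^s/B$ trajectories. If the class contains a fixed field with algebraic coefficients and no nonconstant rational first integral, then $O(1+d^s\log d/B)$ trajectories suffice. First integrals add an explicit term to this upper bound. In particular, two constraints that each leave the exponent at $n$ can together lower it to $2$. The main tool is a nearly sharp estimate of how the noise amplification of polynomial extrapolation decreases with the number of trajectories.

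## 1. Motivation and problem formulation

A few trajectories occupy a negligible part of the state space, so a model fitted to them must be extrapolated almost everywhere. Ahmadi and El Khadir [1] proposed to support this extrapolation with *side information*, such as symmetry or monotonicity. They showed how to impose six types of it on a polynomial model by semidefinite programming. Their paper closes by asking how many trajectories a given constraint saves.

To answer this, one must first know how many trajectories are needed without side information. Identifiability alone is a poor guide.

**Example 1.** Let $f(x)=(-x_1,-\sqrt2\,x_2)$, and observe the trajectory from $(1,1)$ for time $T$. The $N=\binom{d+2}{2}$ monomials of degree at most $d$ restrict to distinct exponentials. Hence this one trajectory determines $f$ among polynomial fields of every degree.

However, some polynomial $q$ with largest coefficient $1$ has $q(x(t))$ vanishing to order $N-1$ at $t=0$. Since $|q(x(t))|\le Ne^{\sqrt2 d|t|}$ for complex $t$, Schwarz's lemma on $|t|\le d$ gives, for large $d$,
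$$\max_{0\le t\le T}|q(x(t))|\le Ne^{\sqrt2d^2}(T/d)^{N-1}\le e^{-cd^2\log d}.$$
Telling $f$ from $f+(q,0)$ on this trajectory therefore takes order $d^2\log d$ digits.

We now formalize the trade-off between trajectories and digits. Fix $n\ge2$, a horizon $T>0$, and a compact set $\Omega\subseteq[-1,1]^n$ with nonempty interior. Vectors carry the maximum norm, and $\|\cdot\|_\Omega$ is the supremum norm on $\Omega$. For a scalar or vector polynomial $q=\sum q_\alpha x^\alpha$, put
$$\|q\|=\max_\alpha 4^{|\alpha|}|q_\alpha|.$$
Let $\mathcal P_d$ be the space of real polynomial vector fields of degree at most $d$. Given side information $S$ and a bound $M$, the unknown field belongs to the compact convex set
$$\mathcal C_d=\{f\in\mathcal P_d\cap S:\ \|f\|\le M\}.$$
A *fraction* of a convex set refers to Lebesgue measure on its affine hull.

A *learner* chooses $K\ge1$ initial conditions in $\Omega$, possibly adaptively. For each one it receives $x(t)$ and $\dot x(t)$ at the times $t=jT/\ell$, $0\le j\le\ell$, until the trajectory first leaves $\Omega$. Every number received carries an arbitrary error of size at most $\eta=e^{-B}$. Here $\ell$ is any integer with $B\le\ell\le e^B$.

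The learner *succeeds* on $f$ if, whatever the errors, its output $\hat f$ satisfies $\|\hat f-f\|_\Omega\le\varepsilon$. The object of this paper is
$$K^*=\min\{K:\text{ some learner with $K$ trajectories succeeds on at least half of }\mathcal C_d\}.$$

Positive constants $c,C$ may change from line to line. They depend only on fixed data, such as $n,\Omega,T,M,S$ and a reference vector field. They never depend on $d,K,B,\varepsilon,\ell$.

### 1.1. Outline and contributions of the paper

Section 2 defines the plane-wave dimension $s$ of a list of side information, an integer $r$ that accounts for first integrals, and a regularity condition.

Section 3 treats learning without side information. For a field with algebraic coefficients and no nonconstant rational first integral, $K\le cd^{n-1}$ random trajectories amplify noise by a factor between $\exp(cd^n/K)$ and $\exp(Cd^n\log d/K)$, with high probability. The same holds for almost every field of a given positive degree.

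Section 4 computes examples. Section 5 proves the main result: for $B\ge Cd\log d$ and $e^{-B/2}\le\varepsilon\le e^{-Cd}$,
$$c\,\frac{d^s}{B}\ \le\ K^*\ \le\ C\Big(d^r+\frac{d^s\log d}{B}\Big).$$
The lower bound requires the regularity condition. The upper bound requires a reference field in $S$ with algebraic coefficients. When $r=0$, or when $B\le d^{s-r}$, the bounds determine $K^*$ up to a factor $O(\log d)$. Section 6 lists what remains open.

### 1.2. Related work

Identifiability from trajectories is studied in [5, 15]. In particular, [15] shows that first integrals obstruct it and that prior structure can restore it. Conditioning and sample complexity are considered in [10, 13]. The value of invariance for regression from independent samples is computed in [16]. We are not aware of earlier nearly matching bounds on the number of trajectories in terms of degree, precision and side information.

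The closest mathematical work concerns polynomials on a *single* transcendental curve. Coman and Poletsky [7] found the order $d^2\log d$ for the exponential curve. Binyamini [2] and Comte and Yomdin [8] obtained polynomial zero estimates from arithmetic lower bounds on minors of matrices of derivatives, a method we borrow. Binyamini and Salant [3] have recently obtained sharp zero estimates for trajectories. We claim no novelty for the case $K=1$ of Theorem 3.1. Our question requires the gain $1/K$ in the exponent, and an estimate valid for most fields of degree $d$ in a convex class.

The link between Wronskians and rational first integrals is classical; see [14]. Using the multiples of one small polynomial to make a determinant very small is an idea from transcendence theory; compare [12]. The set of plane waves in Section 2 is the characteristic variety of a system of linear partial differential equations [9].

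## 2. Side information

We recall the constraints of [1]. The sets that appear are compact subsets of $\Omega$, possibly empty.

- **Interp:** $f$ takes prescribed values at finitely many points.
- **Sym:** $f(\sigma(\gamma)x)=\rho(\gamma)f(x)$ for all $\gamma$ in a finite group $G$, where $\sigma,\rho$ are linear representations and $\sigma$ preserves $\Omega$.
- **Pos:** $f_i\ge0$ on a set $P_i$ and $f_i\le0$ on a set $N_i$.
- **Mon:** $\partial_jf_i\ge0$ on $P_{ij}$ and $\partial_jf_i\le0$ on $N_{ij}$.
- **Inv:** for finitely many sets $D=\{h_1\ge0,\dots,h_m\ge0\}$ defined by nonzero polynomials, $\langle f,\nabla h_j\rangle\ge0$ on $D\cap\{h_j=0\}$.
- **Grad** and **Ham:** $f=-\nabla V$, respectively $f=J\nabla H$, where $J=\left(\begin{smallmatrix}0&-I\\I&0\end{smallmatrix}\right)$.

A *list* $S$ contains at most one constraint with each name. We identify it with the set of fields that satisfy it.

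**Plane waves.** Let $Z$ be the set of pairs $(i,j)$ for which $P_{ij}\cap N_{ij}$ has nonempty interior. Let $\mathcal A$ be the space of real matrices $A$ such that

- $A_{ij}=0$ for $(i,j)\in Z$;
- $A$ is symmetric if Grad is listed;
- $JA$ is symmetric if Ham is listed.

Then $\mathcal P_d\cap S$ is contained in the linear space
$$\mathcal V_d=\{g\in\mathcal P_d:\ Dg(x)\in\mathcal A\text{ for all }x\}.$$
The Jacobian of a plane wave $v\,\varphi(\xi^Tx)$ is a multiple of $v\xi^T$, which suggests the following definition.

**Definition 1.** Let $\Xi=\{\xi\in\mathbb C^n: v\xi^T\in\mathcal A\otimes\mathbb C\text{ for some }v\ne0\}$. The *plane-wave dimension* of $S$ is $s=\dim\Xi$.

A nonzero matrix $v\xi^T$ is symmetric exactly when $v$ is parallel to $\xi$. This gives an explicit description.

| Listed | Condition for $\xi\in\Xi$ |
|---|---|
| neither Grad nor Ham | for some $i$, $\xi_j=0$ whenever $(i,j)\in Z$ |
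| Grad only | $\xi_i\xi_j=0$ for all $(i,j)\in Z$ |
| Ham only | $(J\xi)_i\,\xi_j=0$ for all $(i,j)\in Z$ |
| both | $J\xi=\pm\sqrt{-1}\,\xi$, and $\xi_i\xi_j=0$ for all $(i,j)\in Z$ |

In each case $\Xi$ is a finite union of linear subspaces with Gaussian integer bases. We call the maximal ones its *components*.

**First integrals.** For a polynomial field $f$, let $L=\sum f_i\partial_i$, and let $F=\{u\in\mathbb C(x):Lu=0\}$ be its field of rational first integrals. Write $r(f)$ for the transcendence degree of $F$ over $\mathbb C$.

For a subspace $E\subseteq\mathbb C^n$ with basis $\xi^1,\xi^2,\dots$, put $y_j=(\xi^j)^Tx$ and
$$r_E(f)=\dim E-\operatorname{trdeg}_F F(y).$$
Then $0\le r_E(f)\le r(f)$, with $r_E(f)=r(f)$ for $E=\mathbb C^n$. Let $r_S(f)$ be the largest value of $r_E(f)$ over the components of $\Xi$.

**Regularity.** The integer $s$ sees only some of the equalities that a list may force. Our lower bound needs a condition that limits the others.

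**Definition 2.** The list $S$ is *regular* at a polynomial field $f_0\in S$ if one of the following holds.

1. Sym is not listed, and $f_0$ satisfies every inequality in Pos, Mon and Inv strictly, except those on Jacobian entries that vanish throughout $\mathcal A$.
2. The field $f_0$ is nonzero, no sign-constrained component or Jacobian entry of $f_0$ is the zero polynomial, and at most one of Grad and Ham is listed. If Sym accompanies Grad (put $A=I$) or Ham (put $A=J$), then $\rho(\gamma)A\sigma(\gamma)^T=\pm A$ for every $\gamma\in G$.

The second alternative allows inequalities to hold with equality in places. It forces $Z=\emptyset$ and $s=n$.

## 3. Learning polynomial vector fields from few trajectories

Let $\Gamma$ be the union of $K$ trajectories of $f$, each followed until time $T$ or until it leaves $\Omega$. The factor by which extrapolation from $\Gamma$ amplifies noise is
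$$\Lambda_d(\Gamma)=\sup\big\{\|q\|_\Omega/\|q\|_\Gamma:\ 0\ne q\in\mathbb R[x],\ \deg q\le d\big\}.$$
Fix a closed box $Q$ of positive volume in the interior of $\Omega$. *Random* initial conditions are independent and uniform on $Q$.

**Theorem 3.1.** *Let $f$ be a polynomial vector field, $r=r(f)$, and $K_0=\binom{2d+r}{r}$. The following hold for all large $d$.*

*(i) For any $K$ initial conditions, $\log\Lambda_d(\Gamma)\ge cd^n/K-Cd$. If $K\le cd^r$, then $\Lambda_d(\Gamma)=\infty$.*

*(ii) If $f$ has algebraic coefficients and $K\ge K_0$, then $K$ random initial conditions give, with probability at least $1-d^{-2}$,*
$$\log\Lambda_d(\Gamma)\le C\Big(d+\frac{d^n}{K-K_0+1}\Big)\log d.$$

*(iii) For each $d_0\ge1$ and almost every $f\in\mathcal P_{d_0}$, the conclusion of (ii) holds with $K_0=1$.*

Example 1 shows that the logarithm in (ii) cannot be removed. Some restriction on $f$ is also necessary. If $\sqrt2$ is replaced there by $\lambda>0$, binomials of the form $x_2^k-\text{const}\cdot x_1^j$ give $\Lambda_d\ge e^{-Cd}/|j-\lambda k|$ for $1\le j,k\le d$. For suitable irrational $\lambda$, this grows arbitrarily fast along a sequence of degrees.

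Before the proof we collect some standard facts. For scalar polynomials of degree at most $d$,
$$\sup_{z\in\mathbb C^n,\,|z|\le3}|q(z)|\le4^n\|q\|,\qquad \|q\|\le e^{Cd}\|q\|_\Omega,\qquad \|pq\|\ge e^{-Cd}\|p\|\|q\|.\tag{3.1}$$
The second inequality follows from Chebyshev's extremal inequality on $Q$, applied in each variable. The third is Gelfond's inequality [4, §1.6]. A fixed linear change of variables, or passing to the Euclidean norm of the coefficients, changes $\|q\|$ by a factor of at most $e^{Cd}$.

By (3.1), we can fix $0<\tau\le\min(1,T)$ with two properties, valid whenever $\|f\|\le M$:

- The flow $\psi(t,z)$ of $f$ is holomorphic for $|t|\le8\tau$ and $|z|\le2$, and $|\psi(t,z)-z|\le\frac12$ there.
- Real trajectories from a fixed neighborhood of $Q$ stay in $\Omega$ until time $\tau$.

For a tuple $X=(x^1,\dots,x^K)$ of initial conditions, write
$$\|q\|_X=\max_i\ \max_{t\in\mathbb C,\,|t|\le\tau}|q(\psi(t,x^i))|.$$
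This quantity depends on $f$.

The next proposition is the main estimate of the paper. In it and in Lemma 3.3, $E$ is a nonzero subspace with a Gaussian integer basis, $s=\dim E$, and $V_d$ is the space of complex polynomials of degree at most $d$ in $y_1,\dots,y_s$.

**Proposition 3.2.** *Fix $a>0$ and a real polynomial field $f_0$ with algebraic coefficients and $\|f_0\|\le M$. Let $r=r_E(f_0)$. For integers $d\ge2$ and $m\ge1$, put*
$$N=\binom{2d+s}{s},\qquad K_0=\binom{2d+r}{r},\qquad b=(m+d)\log d.$$
*Let $X$ consist of $K\ge K_0+\lfloor N/m\rfloor$ random points. With probability at least $1-d^{-a}$, the inequality*
$$\|q\|\le e^{Cb}\|q\|_X\quad\text{for all }q\in V_d\tag{3.2}$$
*holds for $f=f_0$. On the same event, it holds for all but a fraction $d^{-a}$ of the fields $f$ in any compact convex set $\mathcal C$ with $f_0\in\mathcal C\subseteq\{f\in\mathcal P_d:\|f\|\le M\}$. The constant $C$ does not depend on $m$ or $\mathcal C$.*

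We first count the linear conditions that trajectories impose.

**Lemma 3.3.** *Let $f$ be any polynomial field and $r=r_E(f)$. Define $N$ and $K_0$ as above.*

*(i) At every $x\in\mathbb C^n$, the functionals $q\mapsto L^jq(x)$, $j\ge0$, have rank at most $Cd^{s-r}$ on $V_d$.*

*(ii) If $K\ge K_0+\lfloor N/m\rfloor$, there are $x^1,\dots,x^K\in\mathbb C^n$ such that no nonzero $q\in V_{2d}$ has $L^jq(x^i)=0$ for all $i$ and all $j<m$.*

*Proof.* Rational functions $v_1,\dots,v_\mu$ are linearly independent over $F$ exactly when their Wronskian $\det(L^{j}v_i)_{0\le j<\mu}$ is nonzero [11]. Let $V$ be a finite-dimensional space of polynomials, and let $\mu(V)$ be the dimension of its span over $F$. It follows that:

- at every $x$, the functionals $L^j(\cdot)(x)$, $j\ge0$, have rank at most $\mu(V)$ on $V$;
- at a generic $x$, those with $j<m$ have rank $\min(m,\mu(V))$.

Put $\kappa=s-r$. The $F$-algebra $F[y]$ has dimension $\kappa$, so $\mu(V_d)\le Cd^\kappa$. This proves (i).

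For (ii), we first find $K_0$ points at which no nonzero $q\in V_{2d}$ has *all* $L^jq$ equal to zero.

Let $u$ be a transcendence basis of $F$ over $\mathbb C$, and order $y$ so that $y'=(y_1,\dots,y_\kappa)$ is algebraically independent over $F$. Complete $(u,y')$ to a transcendence basis $(u,y',z)$ of $\mathbb C(x)$. Choose an $F$-basis $v_1,\dots,v_\mu\in V_{2d}$ of the span of $V_{2d}$, and write
$$q=\sum_l a_l(q)\,v_l,\qquad a_l(q)\in F.$$

Near a generic point $x^0$, the functions $(u,y',z)$ are holomorphic coordinates and the Wronskian of the $v_l$ does not vanish. In these coordinates each $a_l(q)$ is a holomorphic function of $u$ alone, and $y$ is a function of $(u,y')$. We may assume $u(x^0)=0$.

Since $dy_1,\dots,dy_s$ are independent, the Jacobian of $(y_{\kappa+1},\dots,y_s)$ with respect to some $r$ of the coordinates $u$ is invertible. Call these coordinates $u'$. Freezing $z$ and the rest of $u$ defines a submanifold $\Sigma$ through $x^0$. Both $(u',y')$ and $y$ are local coordinates on $\Sigma$.

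Choose $w_1,\dots,w_{K_0}\in\mathbb C^r$ at which polynomial interpolation in degree $2d$ is uniquely solvable. For small $\delta>0$, consider the points of $\Sigma$ with $u'=\delta w_i$ and $y'=y'(x^0)$. Suppose that for a sequence $\delta\to0$ there is $q_\delta\in V_{2d}$ of norm one with all $L^jq_\delta$ zero at these points.

Since the Wronskian is nonzero, each $a_l(q_\delta)$ vanishes at $u'=\delta w_i$. Its Taylor polynomial of degree $2d$ in $u'$ is therefore $O(\delta^{2d+1})$ at these points. By interpolation, that polynomial has coefficients $O(\delta)$. A limit $q\ne0$ of the $q_\delta$ thus vanishes on $\Sigma$ to order $2d+1$ at $x^0$. This is impossible for a polynomial of degree at most $2d$ in $y$. The desired $K_0$-tuples therefore exist, and they form a Zariski open set.

Now start from $V=V_{2d}$. While $\mu(V)\ge m$, choose a generic point and replace $V$ by the common kernel of its first $m$ functionals. Each step lowers $\dim V$ by $m$, so there are at most $\lfloor N/m\rfloor$ steps. Once $\mu(V)<m$, the first $m$ functionals at a generic point have the same kernel in $V$ as all the functionals at that point. Then $K_0$ further generic points reduce $V$ to zero. ∎

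We also need two bounds on the probability that a polynomial is small. The second is the Remez-type inequality of Brudnyi and Ganzburg [6].

**Lemma 3.4.** *(i) Let $P$ be a complex polynomial with lexicographically leading term $c_\alpha x^\alpha$. If its variables are independent and uniform on intervals of length at least $\lambda$, then for $\delta>0$,*
$$\Pr\big(|P|<|c_\alpha|\delta^{|\alpha|}\big)\le2|\alpha|\delta/\lambda.$$
*(ii) Let $P$ be a real polynomial of degree at most $k$ on a convex body $\mathcal C\subset\mathbb R^\nu$. If a measurable set $Y$ occupies a fraction $\theta>0$ of $\mathcal C$, then $\sup_{\mathcal C}|P|\le(4\nu/\theta)^k\sup_Y|P|$.*

*Proof of (i).* Factor $P$ as a polynomial of degree $\alpha_1$ in its first variable, and apply induction to its leading coefficient. Given the other variables, the first lies within $\delta$ of a root with probability at most $2\alpha_1\delta/\lambda$. ∎

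*Proof of Proposition 3.2.* We may assume $m\le N+1$ and $K=K_0+\lfloor N/m\rfloor$. Then $m,K,N\le Cd^n$.

**Step 1: a determinant that is not too small.** Form the matrix with entries $L^jy^\alpha(x^i)$. Its columns are indexed by $|\alpha|\le2d$, and its rows by $i\le K$ and $j<m$. By Lemma 3.3(ii), some $N\times N$ minor $\Delta(f,X)$ has $\Delta(f_0,\cdot)\not\equiv0$.

Choose a number field containing $\sqrt{-1}$ and the coefficients of $f_0$. Choose an integer $n_0\ge1$ such that $n_0f_0$ has algebraic integer coefficients. Applying $L$ for $f_0$ to a polynomial $p$ raises its degree by at most $C$. It multiplies the sum of the moduli of the coefficients by at most $C\deg p$. The same holds under every embedding of the number field.

Thus $n_0^{Nm}\Delta(f_0,\cdot)$ has degree at most $CN(m+d)$. Its coefficients are algebraic integers, all of whose conjugates have modulus at most
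$$N!\,\big(C^d(C(m+d))^m\big)^N\le e^{CNb}.$$
A nonzero algebraic integer has norm of modulus at least one. Hence every nonzero coefficient of $\Delta(f_0,\cdot)$ has modulus at least $e^{-CNb}$. Lemma 3.4(i) with $\delta=d^{-C}$ shows that, with probability at least $1-d^{-a}$,
$$|\Delta(f,X)|\ge e^{-CNb}\tag{3.3}$$
holds for $f=f_0$.

Fix such an $X$. The function $|\Delta(\cdot,X)|^2$ is a real polynomial of degree at most $2Nm$ in the coefficients of $f$. Since $f_0\in\mathcal C$ and $\dim\mathcal C\le Cd^n$, Lemma 3.4(ii) gives (3.3), with a larger $C$, outside a fraction $d^{-a}$ of $\mathcal C$.

**Step 2: one small polynomial forces many small singular values.** Let $f$ satisfy (3.3). Give $V_{2d}$ the Euclidean norm $|\cdot|_2$ of the coefficients in $y$. Let $\mathcal T:V_{2d}\to\mathbb C^{Km}$ record the first $m$ Taylor coefficients of each function $t\mapsto q(\psi(\tau t,x^i))$. These are the numbers $\tau^jL^jq(x^i)/j!$.

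By Cauchy's estimate, all singular values of $\mathcal T$ are at most $e^{Cd}$. By the Cauchy–Binet formula, their product is at least
$$(\tau/m)^{Nm}|\Delta(f,X)|\ge e^{-CNb}.$$

Take $q\in V_d$ with $|q|_2=1$, and put $\theta=|\mathcal Tq|_2$. The Taylor coefficients of a product are convolutions. For every $p\in V_d$ we therefore have
$$|\mathcal T(pq)|_2\le\sqrt{Km}\,\theta\,|\mathcal Tp|_2\le e^{Cd}\theta\,|pq|_2,$$
where the last step uses Gelfond's inequality.

The subspace $qV_d$ has dimension $N'=\binom{d+s}{s}\ge2^{-s}N$. By the min–max principle, at least $N'$ singular values of $\mathcal T$ are at most $e^{Cd}\theta$. Consequently
$$e^{-CNb}\le e^{CNd}\,\theta^{N'},$$
and so $\theta\ge e^{-Cb}$. Finally, $\theta\le\sqrt{Km}\,\|q\|_X$ by Cauchy's estimate, and $\|q\|\le e^{Cd}$. This proves (3.2). ∎

The next lemma converts complex time into real snapshots.

**Lemma 3.5.** *Let $\varphi$ be holomorphic and bounded by $H$ on $|t|\le8\tau$. Let $R\ge1$ be an integer and $\tau/(2R)\le h\le\tau/R$. Then*
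$$\max_{|t|\le\tau}|\varphi(t)|\le(8e)^R\max_{0\le j\le R}|\varphi(jh)|+2^{-R}H.$$

*Proof.* Interpolate at the points $jh$. On $|t|\le\tau$, the moduli of the Lagrange basis polynomials sum to at most $(2\tau/h)^R2^R/R!\le(8e)^R$. Hermite's integral formula bounds the remainder by $\frac87(\frac27)^{R+1}H$. ∎

Suppose that a scalar or vector polynomial satisfies $\|q\|\le e^{Cb}\|q\|_X$. Apply the lemma with $H=4^n\|q\|$ and $R=\lceil C'b\rceil$. If $C'$ is large enough, the remainder can be absorbed, which gives
$$\|q\|\le e^{Cb}\max_{i}\max_{0\le j\le R}|q(\psi(jh,x^i))|.\tag{3.4}$$

*Proof of Theorem 3.1.* Take $M\ge\|f\|$.

**• Part (i).** Require $q(x(t))$ to vanish to order $k$ at each time $j\tau$ on each observed trajectory. These are at most $CKk$ linear conditions, so a nonzero $q$ exists for some $k\ge cd^n/K-1$. Schwarz's lemma and (3.1) give
$$\|q\|_\Gamma\le4^n8^{-k}\|q\|\le8^{-k}e^{Cd}\|q\|_\Omega.$$
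By Lemma 3.3(i), vanishing on a whole trajectory amounts to at most $Cd^{n-r}$ conditions. Hence some nonzero $q$ vanishes on $\Gamma$ when $K\le cd^r$.

**• Part (ii).** Apply Proposition 3.2 with $f_0=f$, $E=\mathbb C^n$, $a=2$ and $m=\lfloor N/(K-K_0+1)\rfloor+1$. Then use (3.4).

**• Part (iii).** Let $f_0=(\lambda_1x_1,\dots,\lambda_nx_n)$, where the $\lambda_i$ are square roots of distinct primes. The functions $e^{\lambda_it}$ are algebraically independent, so $r(f_0)=0$ by Lemma 3.3(i).

Apply Proposition 3.2 with $a=n+4$ and $\mathcal C=\{f\in\mathcal P_{d_0}:\|f\|\le M\}$, for $M$ large. By Markov's inequality, the fields for which (3.2) fails with probability above $d^{-2}$ form a fraction at most $2d^{-n-2}$ of $\mathcal C$. These fractions are summable over $d$ and $m\le N+1$. Apply the Borel–Cantelli lemma, let $M\to\infty$, and conclude as in (ii). ∎

## 4. Illustrative examples

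By Lemma 3.3(i), $r_E(f_0)=0$ whenever the coordinates $y_j$ are algebraically independent along one trajectory. We use this test with the numbers $\lambda_j$ from the last proof.

Given a graph on $\{1,\dots,n\}$, the *network constraint* says that $\partial_jf_i=0$ on $\Omega$ for distinct nonadjacent $i,j$. It is of type Mon. Each list below is regular by the first alternative of Definition 2. In the last two rows we write $x=(p,q)$.

| Side information | $s$ | A field $f_0$ with $r_S(f_0)=0$ |
|---|---|---|
| none, or Grad | $n$ | $\dot x_j=\lambda_jx_j$ |
| network | $1+$ maximum degree | the same |
| network and Grad | size of the largest clique | the same |
| Grad and Ham | $n/2$ | $\dot p_j=\lambda_jp_j,\ \dot q_j=-\lambda_jq_j$ |
| Ham, with $\partial\dot p/\partial p=\partial\dot q/\partial q=0$ | $n/2$ | $\dot p_j=-\lambda_jq_j,\ \dot q_j=\lambda_jp_j$ |

For a star graph, the network constraint alone and Grad alone both give $s=n$. Together they give $s=2$.

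**Example 2.** The epidemic experiment of [1] imposes an equilibrium at the origin, invariance of $[0,1]^2$, and nonnegative off-diagonal Jacobian entries. By the second alternative of Definition 2, this list is regular at
$$f_0=\big(-x_1+(1-x_1)x_2,\ -x_2+2(1-x_2)x_1\big),$$
and $s=n=2$.

We claim that $r(f_0)=0$. The linear part has eigenvalues $-1\pm\sqrt2$, so it has no nonconstant rational first integral. If $u/v\neq0$ is a first integral of $f_0$, the ratio of the lowest-order forms of $u$ and $v$ is a first integral of the linear part. It is therefore a constant $a$. Unless $u=av$, the same reasoning applies to $(u-av)/v$, whose lowest-order forms have different degrees. This is a contradiction.

## 5. Trajectory complexity results

**Theorem 5.1.** *Let $S$ be a list with plane-wave dimension $s\ge1$. Let $f_0\in S$ be a polynomial field with $\|f_0\|<M$, and put $r=r_S(f_0)$. There are constants $c,C>0$ such that the following hold whenever*
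$$d\ge C,\qquad B\ge Cd\log d,\qquad e^{-B/2}\le\varepsilon\le e^{-Cd}.$$

*(i) If $f_0$ has algebraic coefficients, then*
$$K^*\le C\Big(d^r+\frac{d^s\log d}{B}\Big).$$
*With this many nonadaptive trajectories, a least-squares learner succeeds on all but a fraction $1/d$ of $\mathcal C_d$. If $s=n$, this remains true when the least-squares problem ignores $S$.*

*(ii) If $S$ is regular at $f_0$, then every learner with $K$ trajectories succeeds on a fraction at most $\exp(CKB-cd^s)$ of $\mathcal C_d$. Moreover, $K^*\ge cd^s/B$.*

Suppose both parts apply and $r=0$. If $s=n$, as in Example 2, the side information saves at most a factor $O(\log d)$ in the number of trajectories, however it is used. If $s<n$, it lowers the exponent from $n$ to $s$.

### 5.1. Learning with nearly the fewest trajectories

The elements of $\mathcal V_d$ need not be functions of only $s$ variables. The next lemma lets us reduce to such functions by differentiating. For a component $E$, let $E^\perp=\{w:\xi^Tw=0\text{ for all }\xi\in E\}$.

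**Lemma 5.2.** *There is a sequence $E_1,\dots,E_k$ of components of $\Xi$, with repetitions allowed and independent of $d$, such that $\partial_{w_1}\cdots\partial_{w_k}g=0$ for all $g\in\mathcal V_d$ and all $w_j\in E_j^\perp$.*

*Proof.* The condition $Dg\in\mathcal A$ reads $P(\partial)g=0$ for a matrix $P(\xi)$ of linear forms with $n$ columns. Add zero rows if it has fewer than $n$ rows. By the adjugate identity, the ideal generated by its $n\times n$ minors, evaluated at $\partial$, annihilates $g$.

We have $P(\xi)v=0$ exactly when $v\xi^T\in\mathcal A\otimes\mathbb C$, so the zero set of this ideal is $\Xi$. By the Nullstellensatz, it contains a power of the product of the ideals of the components. The ideal of $E$ is generated by the forms $\xi^Tw$ with $w\in E^\perp$. ∎

*Proof of Theorem 5.1(i).* Let $c_1>0$ be a small constant, to be fixed at the end; no other constant in the estimates below depends on it. Assume $B\ge d\log d/c_1$, and put $m=\lfloor c_1B/\log d\rfloor$. Then $b=(m+d)\log d\le2c_1B$.

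Apply Proposition 3.2 to every component of $\Xi$, with $\mathcal C=\mathcal C_d$, $a=2$ and
$$K=\binom{2d+r}{r}+\Big\lfloor\frac1m\binom{2d+s}{s}\Big\rfloor.$$
For large $d$, there is a tuple $X$ such that (3.2) holds for all components simultaneously, for all but a fraction $1/d$ of the fields $f\in\mathcal C_d$. Fix this $X$ and such an $f$.

**Step 1: control by derivatives along the trajectories.** Let $u$ be a scalar polynomial of degree at most $d$, and let $E$ be a component. Complete its coordinates $y$ to linear coordinates $(y,z)$. With $w$ running over a fixed basis of $E^\perp$,
$$\|u-u(y,0)\|\le e^{Cd}\max_w\|\partial_wu\|.$$
Applying (3.2) to $u(y,0)$ gives
$$\|u\|\le e^{Cb}\big(\|u\|_X+\max_w\|\partial_wu\|\big).$$
Iterate this inequality along the sequence in Lemma 5.2. We obtain
$$\|g\|\le e^{C_1b}\max_{|\beta|<k}\|\partial^\beta g\|_X\qquad\text{for all }g\in\mathcal V_d.\tag{5.1}$$

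**Step 2: derivatives from neighboring trajectories.** Replace each $x^i$ by the grid $x^i+\delta\{0,\dots,k-1\}^n$, and call the resulting tuple $X'$. For $|t|\le\tau$, the function $\Phi(z)=g(\psi(t,x^i+z))$ is holomorphic and bounded by $4^n\|g\|$ on $|z|\le1$.

On the grid, $\Phi$ differs from its Taylor polynomial of degree $k-1$ by at most $C\delta^k\|g\|$. Interpolation therefore gives, for $|\beta|<k$,
$$|\partial^\beta\Phi(0)|\le C\big(\delta^{-k}\|g\|_{X'}+\delta\|g\|\big).$$
The inverse map $\psi(-t,\cdot)$ has bounded derivatives of each fixed order at $\psi(t,x^i)$. By the chain rule, the same bound holds for $\|\partial^\beta g\|_X$, with some constant $C_2$.

Take $\delta=e^{-C_1b}/(2C_2)$. Then (5.1) yields $\|g\|\le e^{Cb}\|g\|_{X'}$. For large $d$, the points of $X'$ lie in the chosen neighborhood of $Q$.

**Step 3: least squares.** The learner observes the $k^nK$ trajectories from $X'$. Take $R=\lceil C'b\rceil$ as in (3.4). If $c_1$ is small, then $T/\ell\le\tau/R$, because $\ell\ge B$. We can therefore choose $h$ in Lemma 3.5 to be a multiple of $T/\ell$.

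Let $(\tilde x,\tilde v)$ run over the noisy states and velocities at the times $0,h,\dots,Rh$. There are at most $e^{Cb}$ such pairs. Let $\hat f$ minimize
$$\sum\|p(\tilde x)-\tilde v\|_2^2$$
over $p$ in any closed set between $\mathcal C_d$ and $\mathcal V_d$, for instance $\mathcal P_d\cap S$.

Each residual of $f$ is at most $C\eta$. Suppose a feasible $p$ fits at least as well as $f$, and put $g=p-f$. Then $|g(\tilde x)|\le e^{Cb}\eta$ at every noisy state. Moving to the true state changes $g$ by at most $C\eta\|g\|$. By (3.4),
$$\|g\|\le e^{C_3b}\eta\,(1+\|g\|).$$
Fix $c_1$ so small that $C_3b\le B/4$. Then $\|g\|\le2e^{-3B/4}$. In particular the minimum is attained, and $\|\hat f-f\|_\Omega\le e^{-B/2}\le\varepsilon$.

If $s=n$, then (5.1) holds with $k=1$ for every $g\in\mathcal P_d$. In that case we may minimize over all of $\mathcal P_d$. ∎

### 5.2. A lower bound for every learner

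We first show that a regular list leaves room for many perturbations.

**Lemma 5.3.** *Suppose that $S$ is regular at $f_0$, $s\ge1$ and $\|f_0\|<M$. For large $d$, there is a subspace $W\subseteq\mathcal P_d$ with $\dim W\ge cd^s$ such that $f_0+g\in\mathcal C_d$ for every $g\in W$ with $\|g\|\le e^{-Cd}$.*

*Proof.* We follow the two alternatives of Definition 2.

**• Case 1.** Let $E$ be a component of dimension $s$. For every $\xi\in E$ and $j\le d$, the space $\mathcal V_d\otimes\mathbb C$ contains $v\,(\xi^Tx)^j$ for some $v\ne0$. The powers $(\xi^Tx)^j$ span all polynomials of degree at most $d$ in $y$. Hence $n\dim\mathcal V_d\ge\binom{d+s}{s}$.

Let $W$ consist of the elements of $\mathcal V_d$ that vanish at the interpolation points. It has bounded codimension in $\mathcal V_d$. Adding $g\in W$ preserves all the equalities in $S$. By compactness, it preserves the strict inequalities when $\|g\|\le c$.

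**• Case 2.** Here $s=n$. Take $G$ trivial if Sym is not listed. Let $h_0$ be the product of the following nonzero polynomials:

- the sign-constrained components and Jacobian entries of $f_0$;
- the polynomials that appear in Inv;
- $\|x-a\|_2^2$ for each interpolation point $a$.

Put $h=\prod_{\gamma\in G}h_0\circ\sigma(\gamma)$. Let $\varphi$ range over the $G$-invariant polynomials of degree at most $d-C$. They form a space of dimension at least $cd^n$, since a finite group has $n$ algebraically independent invariants.

If neither Grad nor Ham is listed, let $W=\{h^2\varphi f_0\}$.

Otherwise write $f_0=A\nabla V_0$ and $\rho(\gamma)A\sigma(\gamma)^T=\chi(\gamma)A$. The signs $\chi(\gamma)$ form a character of $G$. A field $A\nabla U$ satisfies Sym exactly when every $U\circ\sigma(\gamma)-\chi(\gamma)U$ is constant. By averaging over $G$, we may assume $V_0\circ\sigma(\gamma)=\chi(\gamma)V_0$. Let $W=\{A\nabla(h^3\varphi V_0)\}$.

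In both constructions, distinct $\varphi$ give distinct fields. Adding $g\in W$ preserves the listed constraints among Sym, Grad and Ham. Moreover, $h$ divides every $g_i$ and every $\partial_jg_i$, so Interp and Inv are preserved too.

Finally, each sign-constrained polynomial $p$ of $f_0$ is replaced by $p(1+u)$ for a polynomial $u$. By (3.1), $\|u\|_\Omega\le e^{Cd}\|g\|$. Its sign is therefore preserved when $\|g\|\le e^{-Cd}$. ∎

*Proof of Theorem 5.1(ii).* The errors will be produced by rounding. We then show that the set on which the learner succeeds has many translates with bounded overlap, all inside a slight enlargement of $\mathcal C_d$.

**Step 1: rounding.** A *record* is a function $t\mapsto(x(t),\dot x(t))$ on one of the $\ell+1$ windows $[0,jT/\ell]$. Here $x$ is a trajectory that stays in $\Omega$ on the window, of a field with $\|f\|\le M$. Records on the same window are compared in the supremum norm.

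Expand a record in Taylor series at the multiples of $\tau$, and keep $\lceil B\rceil$ terms. The error is at most $C8^{-B}\le\eta/4$. Thus all records on a window lie within $\eta/4$ of a linear space of dimension at most $CB$.

On each window, fix a maximal set of records with mutual distances greater than $\eta$, and call it the *net*. Every record is within $\eta$ of the net. Volume comparison in the linear space shows that the net is finite. It also shows that, for each fixed $C_1$, a ball of radius $C_1\eta$ contains at most $e^{CB}$ net points.

We answer each query with samples of a nearest net point, breaking ties by a fixed order. These answers are admissible. The sequence $\omega$ of the $K$ net points used determines the learner's queries and its output.

Let $Y_\omega$ be the Borel set of fields in $\mathcal C_d$ that produce $\omega$ and lie within $\varepsilon$ of that output. It has diameter at most $2\varepsilon$ in $\|\cdot\|_\Omega$. The sets $Y_\omega$ cover all fields on which the learner succeeds.

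**Step 2: perturbations that barely change the data.** For each nonempty $Y_\omega$, choose $f_\omega\in Y_\omega$. Take $W$ from Lemma 5.3. Let $W_\omega$ consist of those $g\in W$ for which $g(x(t))$ vanishes to order $\lceil B\rceil$ at every multiple of $\tau$ in each of the $K$ records of $f_\omega$. Then
$$\dim W_\omega\ge\dim W-CKB.$$

Let $g\in W_\omega$ with $\|g\|\le1$. By Schwarz's lemma, $|g|\le\eta$ along these trajectories of $f_\omega$. The corresponding records of any $f\in Y_\omega$ are within $2\eta$ of those of $f_\omega$, so $|g|\le C\eta$ along them as well.

By Grönwall's inequality, the trajectories of $f+g$ from the same initial conditions exist on the same windows. Together with their velocities, they stay within $C_1\eta$ of the net points in $\omega$.

It follows that a given field can be written as such a sum $f+g$ for at most $e^{CKB}$ sequences $\omega$. Indeed, the first $i-1$ entries of $\omega$ determine the $i$th initial condition. The $i$th entry is then a net point within $C_1\eta$ of the given field's trajectory from that point. Counting the choice of window, this leaves at most $(\ell+1)e^{CB}$ possibilities, and $\ell\le e^B$.

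**Step 3: comparing volumes.** Let $\nu=\dim\mathcal C_d$. By Lemma 5.3 and (3.1), every $g\in W$ with $\|g\|_\Omega\le e^{-C_2d}$ satisfies $\|g\|\le1$ and $g\in\frac1\nu(\mathcal C_d-f_0)$.

Choose the constant in the theorem so that $2e\varepsilon\le e^{-C_2d}$. By volume comparison, $W_\omega$ then contains at least $e^{\dim W_\omega}$ such fields $g$ with mutual distances greater than $2\varepsilon$ in $\|\cdot\|_\Omega$.

For fixed $\omega$, the corresponding translates $Y_\omega+g$ are disjoint. All of them lie in $\mathcal C_d+\frac1\nu(\mathcal C_d-f_0)$. By convexity, this set has volume $(1+1/\nu)^\nu\operatorname{vol}\mathcal C_d\le e\operatorname{vol}\mathcal C_d$. By Step 2, no point is covered more than $e^{CKB}$ times as $\omega$ varies. Hence
$$e^{\dim W-CKB}\sum_\omega\operatorname{vol}Y_\omega\le e^{1+CKB}\operatorname{vol}\mathcal C_d.$$
Since $\dim W\ge cd^s$, the learner succeeds on a fraction at most $\exp(CKB-cd^s)$. For large $d$, this can reach $\frac12$ only if $K\ge c'd^s/B$. ∎

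## 6. Discussion and future research directions

Under the hypotheses of Theorem 5.1 with $r=0$, a trajectory measured to $B$ digits determines about $B$ parameters, up to a logarithm. Side information changes the exponent by reducing the number of parameters from order $d^n$ to order $d^s$. Convexity of the side information, which [1] uses for computation, also enters both bounds here. It spreads the estimate from one field to most of the class, and it controls the volumes in the lower bound.

These results concern large degree and high precision. They do not conflict with the gains from inequality constraints observed at low degree in [1]. Several questions remain.

- **The logarithm and the constants.** The factor $\log d$ is necessary in Theorem 3.1(ii), but we do not know whether it is necessary in Theorem 5.1. Our bounds do not detect constant-factor savings, such as those expected from a finite symmetry group.
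- **First integrals.** The term $d^r$ is necessary for a fixed field, by Theorem 3.1(i). It may be avoidable for a typical field of degree $d$. This matters when Ham is the only constraint: then $r\ge1$, and our bounds are not known to match once $B$ is much larger than $d^{n-r}$.
- **Other lists.** For lists that are not regular, such as those combining Sym with zeros in the Jacobian, we prove only the upper bound. It would be interesting to know when $K^*$ is governed by $\dim\mathcal C_d/B$ for general convex side information.
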